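# On the Linear Convergence of Projected Primal-Dual Dynamics: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansode, Chinde, Wagh, Pasumarthy and Singh state that their projected primal-dual dynamics is globally exponentially stable for every step size when the natural gradient is Lipschitz and strongly monotone. This paper proves that theorem with a Lyapunov function that lies between two multiples of the squared distance to the solution and is differentiated in one line. Both of their convergence rates follow. Since the gradient of a Lagrangian is strongly monotone only in the primal variable, we also deduce the conclusion directly from the assumptions on the optimization problem. It holds in every constant metric, including the Euclidean one.

## I. INTRODUCTION

Primal-dual dynamics solves a constrained convex program by descending the Lagrangian in the primal variable and ascending it in the multiplier [2]. For linear inequality constraints, Qu and Li [3] obtained global exponential stability by augmenting the Lagrangian. Bansode et al. [1] keep the ordinary Lagrangian and use the globally projected system of Friesz et al. [4] in a modified metric. Their main theorem asserts global exponential stability for every step size $\alpha>0$, provided that the driving map is $\ell$-Lipschitz and $\nu$-strongly monotone.

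Three kinds of Lyapunov function have been used for this system. The first is the squared distance to the solution. It gives a very short proof, but needs a restriction such as $\alpha<4\nu/\ell^2$ [5], [6], and small steps are still assumed in recent extensions [7], [8]. For larger steps the distance can increase (Section III). The second, used in [1], adds a Lagrangian gap to the squared distance. The computation of its derivative there omits a coupling term (Remark 2).

The third comes from the literature on projection neural networks and is the closest to ours. Xia and Feng [9] prove exponential convergence when the Jacobian is positive definite, and exponential convergence of part of the state when a diagonal block is positive definite; see also [10], [11]. As we recall it, without having rechecked the full texts, this line of work adds Fukushima's regularized gap function [12] to the squared distance and differentiates it through the Jacobian. In general that sum grows linearly away from a boundary solution, so the quadratic Lyapunov criterion does not apply to it.

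Our function is that sum with its linear term removed. It has just two terms, a monotonicity pairing and the potential of the projection. Completing a square bounds it quadratically, and the product rule gives its derivative. The quadratic criterion then proves the theorem at once, with no Jacobian, gradient formula for the gap function, error bound or invariance principle.

The ingredients are classical. The potential of a projection is due to Moreau [13], and using the potential of a nonlinearity in a Lyapunov function is the Lur'e–Postnikov device [14]. Subtracting a linear term at the solution is also familiar, for example from [15]. As in [3], the rank condition serves to control the multiplier through the primal equation. Our contribution is the short argument that results from combining them.

### Notations

Fix a symmetric positive definite matrix $R$. We write $\langle u,v\rangle=u^TRv$ and $\|u\|^2=\langle u,u\rangle$; these carry a subscript $r$ in [1]. The Euclidean norm is $|\cdot|$. For a nonempty closed convex set $\mathcal M$, the point of $\mathcal M$ nearest to $u$ in $\|\cdot\|$ is $Pu$. The map $P$ is nonexpansive, and $Pu\in\mathcal M$ is characterized by

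$$\langle u-Pu,\,v-Pu\rangle\le0\qquad\forall v\in\mathcal M.\tag{1}$$

## II. PROBLEM FORMULATION

The problem is to minimize $f(x)$ over $x\in\mathbb R^n$ subject to $Ax\le b$, where $A\in\mathbb R^{m\times n}$.

**Assumption 1.** The gradient $\nabla f$ is Lipschitz, and for some $\mu>0$,
$$(\nabla f(x_1)-\nabla f(x_2))^T(x_1-x_2)\ge\mu|x_1-x_2|^2\qquad\forall x_1,x_2\in\mathbb R^n.$$

**Assumption 2.** $AA^T\succeq q_1I$ for some $q_1>0$.

Let $L(x,\lambda)=f(x)+\lambda^T(Ax-b)$, $z=(x,\lambda)$, and

$$\mathcal M=\mathbb R^n\times\mathbb R^m_{\ge0},\qquad G(z)=\begin{bmatrix}\nabla f(x)+A^T\lambda\\ b-Ax\end{bmatrix},\qquad G_r=R^{-1}G.\tag{2}$$

The problem is feasible and strongly convex, its constraints are affine, and $A^T$ is injective. Hence $L$ has a unique saddle point $z^*=(x^*,\lambda^*)$ on $\mathcal M$. Its KKT conditions are equivalent to the variational inequality

$$z^*\in\mathcal M,\qquad\langle G_r(z^*),\,v-z^*\rangle\ge0\quad\forall v\in\mathcal M.\tag{3}$$

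For $\alpha,\beta>0$, the dynamics of [1] is

$$\dot z=\beta\{P[z-\alpha G_r(z)]-z\},\qquad z(0)\in\mathcal M.\tag{4}$$

Its solutions exist for all $t\ge0$ and stay in $\mathcal M$ (see the Appendix). It is *globally exponentially stable* at $z^*$ if there are $K,c>0$, independent of $z(0)$, such that $\|z(t)-z^*\|\le Ke^{-ct}\|z(0)-z^*\|$ for all $t\geq0$.

**Remark 1.** The sign of $G$ is the one used in the computations of [1]. The natural gradient displayed there corresponds to
$$R^{-1}=\begin{bmatrix}kI&A^T\\A&kI\end{bmatrix},$$
with $k$ greater than the largest singular value of $A$. We allow every $R\succ0$. As in [1], the primal variable is not projected. It can therefore leave the feasible set, which is why we read Assumption 1 on all of $\mathbb R^n$.

### A. Stability analysis

Here and in Section II-B.1, the special form (2) is not needed. The set $\mathcal M$ is any nonempty closed convex set, $G_r$ is any $\ell$-Lipschitz map on it, and $z^*$ solves (3).

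Translate so that $z^*=0$ and rescale time so that $\beta=1$. Put

$$F=\alpha\,(G_r(z)-G_r(0)),\qquad u=z-\alpha G_r(z),\qquad y=Pu=z+\dot z.$$

The potential of the projection is

$$\varphi(u)=\max_{v\in\mathcal M}\left\{\langle u,v\rangle-\tfrac12\|v\|^2\right\}.$$

The maximum is attained at $v=Pu$, and it is nonnegative because $0\in\mathcal M$. Testing each of two maxima with the other's maximizer gives
$$\langle u'-u,Pu\rangle\le\varphi(u')-\varphi(u)\le\langle u'-u,Pu'\rangle.$$
Thus $\varphi$ is continuously differentiable, with gradient $P$ for the inner product $\langle\cdot,\cdot\rangle$.

Our Lyapunov function is

$$\boxed{\,W=\langle F,z\rangle+\varphi(u).\,}\tag{5}$$

Along a trajectory, $F$, $u$ and $W$ are locally Lipschitz in time. Their derivatives below are taken almost everywhere, which suffices for integration.

**Lemma 2.1.** *Let $D=-\langle y+F,\dot z\rangle$. Along every trajectory,*

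$$D\ge\langle F,z\rangle,\tag{6}$$

$$\langle F,z\rangle\le W\le D+\tfrac12\|y\|^2\le\tfrac12\|z\|^2+\tfrac12\|F\|^2,\tag{7}$$

$$\dot W=-D-\langle\dot F,\dot z\rangle.\tag{8}$$

*Proof.* Use (1) with $v=0$, and then (3) with $v=y$:
$$\|y\|^2\le\langle u,y\rangle\le\langle z-F,y\rangle.$$
Since $\dot z=y-z$, we have $D=\langle F,z\rangle+\langle z-F,y\rangle-\|y\|^2$, and (6) follows. Next,
$$0\le\varphi(u)\le\langle z-F,y\rangle-\tfrac12\|y\|^2\le\tfrac12\|z-F\|^2.$$
Adding $\langle F,z\rangle$ gives (7). Finally, $\dot u=\dot z-\dot F$, so
$$\dot W=\langle\dot F,z\rangle+\langle F,\dot z\rangle+\langle y,\dot z-\dot F\rangle=-D-\langle\dot F,\dot z\rangle.\qquad\blacksquare$$

### B. Exponential stability

#### 1) Strongly monotone maps

The following is the main theorem of [1].

**Theorem 2.2.** *Suppose that $G_r$ is $\ell$-Lipschitz on $\mathcal M$ and that, for some $\nu>0$,*

$$\langle G_r(z_1)-G_r(z_2),z_1-z_2\rangle\ge\nu\|z_1-z_2\|^2\qquad\forall z_1,z_2\in\mathcal M.\tag{9}$$

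*Then, for all $\alpha,\beta>0$, the system (4) is globally exponentially stable at the unique solution $z^*$ of (3).*

*Proof.* Apply (9) to the pair $z(t),0$. Apply it also to the pair $z(t+s),z(t)$, divide by $s^2$ and let $s\to0$. This gives

$$\langle F,z\rangle\ge\alpha\nu\|z\|^2,\qquad\langle\dot F,\dot z\rangle\ge\alpha\nu\|\dot z\|^2.\tag{10}$$

With $\kappa=1+\alpha^2\ell^2$, Lemma 2.1 now yields
$$\alpha\nu\|z\|^2\le W\le\tfrac\kappa2\|z\|^2,\qquad\dot W\le-\alpha\nu\|z\|^2\le-\tfrac{2\alpha\nu}{\kappa}W.$$
Hence $\|z(t)\|^2\le\frac{\kappa}{2\alpha\nu}e^{-2\alpha\nu t/\kappa}\|z(0)\|^2$. $\blacksquare$

The proof in [1] also announces two explicit exponents. The next result recovers the first and doubles the second.

**Proposition 2.3.** *Under the hypotheses of Theorem 2.2, in the original variables,*

$$\|z(t)-z^*\|\le\sqrt{\frac{1+\alpha^2\ell^2}{\alpha\nu}}\;e^{-\beta\min\{1,\alpha\nu\}t/2}\,\|z(0)-z^*\|.\tag{11}$$

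*If $\alpha<4\nu/\ell^2$, then also*

$$\|z(t)-z^*\|\le e^{-\alpha\beta(4\nu-\alpha\ell^2)t/4}\,\|z(0)-z^*\|.\tag{12}$$

*Proof.* Normalize as before. Let $\gamma=\min\{1,\alpha\nu\}$ and $V=W-\frac\gamma2\|z\|^2$, so that $\frac{\alpha\nu}2\|z\|^2\le V\le\frac\kappa2\|z\|^2$. By Lemma 2.1 and (10),

$$\begin{aligned}\dot V+\gamma V&\le-D-\alpha\nu\|\dot z\|^2-\gamma\langle z,\dot z\rangle+\gamma\left(D+\tfrac12\|z+\dot z\|^2-\tfrac\gamma2\|z\|^2\right)\\&=-(1-\gamma)\left(D-\tfrac\gamma2\|z\|^2\right)-\left(\alpha\nu-\tfrac\gamma2\right)\|\dot z\|^2\le0.\end{aligned}$$

This proves (11). Inequality (6) can be rewritten as

$$\tfrac{d}{dt}\tfrac12\|z\|^2\le-\langle F,z\rangle-\langle F,\dot z\rangle-\|\dot z\|^2.\tag{13}$$

The right side is at most $-\langle F,z\rangle+\frac14\|F\|^2\le-\frac\alpha4(4\nu-\alpha\ell^2)\|z\|^2$. This is the usual small-step estimate (cf. [6]), and it proves (12). $\blacksquare$

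#### 2) The gradient of the Lagrangian

For the map (2), the metric cancels from the monotonicity pairing:

$$\langle G_r(z_1)-G_r(z_2),z_1-z_2\rangle=(\nabla f(x_1)-\nabla f(x_2))^T(x_1-x_2)\ge\mu|x_1-x_2|^2.\tag{14}$$

**Remark 2.** Two steps of [1] need repair.

First, its proof treats $G(z)$ as the gradient of $L(x,\lambda^*)-L(x^*,\lambda)$. The two differ by $(A^T(\lambda-\lambda^*),-A(x-x^*))$. Lemma 2.1 replaces this step.

Second, the pairing in (14) vanishes when $x_1=x_2$, so no metric makes (9) true for the map (2). The matrix computation in [1] concerns Euclidean strong monotonicity of $R^{-1}G$, which is a different property. The intended conclusion nevertheless follows from the same lemma.

**Theorem 2.4.** *Let Assumptions 1 and 2 hold, and let $\mathcal M$ and $G_r$ be given by (2). For every $R\succ0$ and all $\alpha,\beta>0$, the system (4) is globally exponentially stable at the saddle point $z^*$.*

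*Proof.* Replacing $R$ by $R/\alpha$ leaves $P$ unchanged, so we may take $\alpha=1$. Normalize as in Section II-A, so that $z=(x,\lambda)$ denotes the deviation from the saddle point. Then
$$RF=\begin{bmatrix}p\\-Ax\end{bmatrix},\qquad p=\nabla f(x^*+x)-\nabla f(x^*)+A^T\lambda.$$
Put $\delta^2=|x|^2+|\dot x|^2$. Arguing as for (10), we get $\langle F,z\rangle\ge\mu|x|^2$ and $\langle\dot F,\dot z\rangle\ge\mu|\dot x|^2$ from (14). By Lemma 2.1,

$$0\le W\le\tfrac12(1+\ell^2)\|z\|^2,\qquad\dot W\le-\mu\delta^2.\tag{15}$$

Since $\mathcal M$ does not constrain $x$, (1) shows that $R(u-y)=-R\dot z-G$ has zero $x$-block. The $x$-block of $G$ is $p$, because $\nabla f(x^*)+A^T\lambda^*=0$. Therefore $|p|\le|R\dot z|$. If $\ell_f$ is a Lipschitz constant of $\nabla f$, it follows that
$$\sqrt{q_1}\,|\lambda|\le|A^T\lambda|\le|R\dot z|+\ell_f|x|,$$
$$|\langle F,\dot z\rangle|=|p^T\dot x-\dot\lambda^TAx|\le|R\dot z|\,|\dot x|+|\dot\lambda|\,|Ax|.$$
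By equivalence of norms and Young's inequality, there is $C>0$, depending only on $R$, $A$ and $\ell_f$, such that

$$\|z\|^2\le C(\|\dot z\|^2+\delta^2),\qquad|\langle F,\dot z\rangle|\le\tfrac12\|\dot z\|^2+C\delta^2.\tag{16}$$

Let $V_1=\frac12\|z\|^2+\frac{2C+1}{2\mu}W$. By (15), it lies between two positive multiples of $\|z\|^2$. Inequality (13) is only a restatement of (6), so it holds here too. Together with (15) and (16), it gives
$$\dot V_1\le-\tfrac12\|\dot z\|^2+C\delta^2-\left(C+\tfrac12\right)\delta^2\le-\tfrac1{2C}\|z\|^2.$$
Integrate as in Theorem 2.2. $\blacksquare$

## III. AN EXAMPLE

The distance alone is not a Lyapunov function under the hypotheses of Theorem 2.2. In $\mathbb R^2$, take $R=I$, $\alpha=\beta=1$, and
$$\mathcal M=\{z:z_2\ge0\},\qquad G_r(z)=(z_1-3z_2,\;3z_1+z_2).$$
Then $\nu=1$ and $z^*=0$. At $z=(1,1)$ we have $y=(3,0)$ and $\dot z=(2,-1)$, so $\frac d{dt}\|z\|^2=2>0$. Near this point $W=\|z\|^2+\frac92z_2^2$, and at the point itself $\dot W=-7$. This agrees with (8), since $D=2$ and $\langle\dot F,\dot z\rangle=5$.

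## IV. CONCLUSIONS AND DISCUSSION

Identity (8) reduces the main theorem of [1] to two uses of strong monotonicity, one between the state and the solution and one between neighbouring states of a trajectory. Adding multiples of the squared distance to $W$ gives the rate (11) and the result for the Lagrangian. The case $R=I$ of Theorem 2.4 shows that exponential stability needs no change of geometry. The metric may still affect the rate, and we make no claim about the acceleration observed numerically in [1].

## APPENDIX

For completeness we prove two standard facts. Let $G_r$ be $\ell$-Lipschitz on a nonempty closed convex set $\mathcal M$.

*Trajectories.* Replacing $G_r$ by $G_r\circ P$ makes the right side of (4) globally Lipschitz without changing it on $\mathcal M$. The modified system therefore has a unique global $C^1$ solution. For either system, with $y(s)\in\mathcal M$ denoting the projected point,
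$$z(t)=e^{-\beta t}z(0)+\int_0^t\beta e^{-\beta(t-s)}y(s)\,ds.$$
This is an average of points of $\mathcal M$, so $z(t)\in\mathcal M$. The two systems thus have the same solutions starting in $\mathcal M$.

*The solution $z^*$.* By (1), for any $a>0$ the solutions of (3) are the fixed points of $z\mapsto P[z-aG_r(z)]$ on $\mathcal M$. Under (9), the squared Lipschitz constant of this map is at most $1-2a\nu+a^2\ell^2$, which is less than $1$ for small $a$. Banach's fixed point theorem gives exactly one solution.
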